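# Shattering Points in General Position: A Short Proof of the $2n+1$ Bound

Claude

*Autonomous unpublished manuscript*

Sontag showed that a definable analytic classifier with $n$ parameters fails to shatter every sample in some nonempty open set of samples of length $2n+2$. We prove this by a pigeonhole argument that needs neither stratification nor cell decomposition. Analyticity is not used, so the same sharp bound holds for discontinuous networks.

## 1 Introduction

How many points can a neural network with $n$ weights label arbitrarily? If the points may be chosen favorably, the answer is the Vapnik-Chervonenkis dimension. For sigmoidal networks this can be of order $n^2$ (Koiran and Sontag 1997), and it is at most of order $n^4$ (Karpinski and Macintyre 1997). An older tradition, exemplified by Cover (1965), considers points in general position. Sontag (1997) proved that the answer then becomes linear: if the shattered samples of length $k$ are dense, then $k\le 2n+1$.

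Sontag's proof, the only one I have found in the literature, studies the $(n+1)$-tuples of inputs on which some nonzero function of the class vanishes. It bounds the dimension of this set using countable unions of analytic submanifolds and a fiber inequality from stratification theory. It then shows that the set is nowhere dense by quoting a structure theorem for definable subsets of $\mathbb R^q$. Discontinuous networks require a further smoothing argument, which gives $2n+3$.

Here the geometry is replaced by a count. We choose $n+1$ inputs so that no coordinate can be defined from the preceding ones. Each parameter spoils this property for at most one coordinate. Thus $n$ parameters leave some input untouched, and the classifier is constant near that input. The only result quoted without proof is that a definable subset of the *line* is a finite union of points and intervals, a fact that also underlies the original proof.

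The last step, which places two oppositely labeled points in each of $n+1$ connected sets, is Sontag's. Generic points and the exchange principle are standard in model theory (Pillay and Steinhorn 1986; Pillay 1988), and the statements of our lemmas are not new. They are usually derived from the monotonicity and cell decomposition theorems (see Macpherson 2000). Over the real numbers, the density of the rationals gives each a direct proof of a few lines. That shortcut may be familiar to specialists. The contribution here is that the shattering bound needs nothing more.

### 1.1 Responses, Shattering

We keep the notation of Sontag (1997). A *response* is a map $\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R$. The parameter vector $x\in\mathbb R^n$ gives the input $u\in\mathbb R^m$ the label $\operatorname{sign}\beta(x,u)$, which is $1$ if $\beta(x,u)>0$ and $-1$ if $\beta(x,u)\le0$.

A labeling $\vec\varepsilon\in\{-1,1\}^k$ is *assignable* to a sample $(u_1,\dots,u_k)$ if a single $x$ gives every $u_i$ the label $\varepsilon_i$. The sample is *$\pm$-shattered* if at least one member of every pair $\vec\varepsilon,-\vec\varepsilon$ is assignable. Writing $S_k\subseteq\mathbb R^{mk}$ for the set of such samples, put
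$$\mu_\beta:=\sup\{k\ge1\mid S_k\text{ is dense in }\mathbb R^{mk}\}.$$

The theorem is stated in Section 2, proved in Section 3, and applied to discontinuous responses in Section 4. The Appendix proves the facts about generic tuples that are used.

## 2 Precise Statements and Remarks

A set is *(exp-RA) definable* if it is described by a first-order formula over $\mathbb R$ built from $+,\cdot,<,=$, real constants, $\exp$, and restricted analytic functions. As usual, the latter are functions analytic in a neighborhood of a compact box, redefined to be zero outside the box. A function is definable if its graph is.

The result we quote is due to van den Dries and Miller (1994); see also van den Dries, Macintyre, and Marker (1994).

**O-minimality.** *Every definable subset of $\mathbb R$ is a finite union of points and intervals.*

**Theorem 1.** *Every definable response $\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R$ satisfies $\mu_\beta\le2n+1$.*

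Sontag's theorem is the case in which $\beta$ is also analytic. His example $\beta(x,u)=\prod_{j=1}^n(u-x_j)^2$ shows that the bound is attained. Among $2n+1$ distinct labeled points, one label occurs at most $n$ times, and the zeros can be placed so as to hit exactly those points.

**Remark 2.1.** The proof uses no special property of $\exp$ or of restricted analytic functions. It applies verbatim to any expansion of the real field that is o-minimal in the above sense. See Kratsios et al. (2026) for many network architectures of this kind.

## 3 Proof of Main Result

Fix a definable response $\beta$. Let $c$ be a finite, possibly empty, tuple of reals. Call a set *$c$-definable* if it is described by a first-order formula built only from $+,\cdot,<,=,\beta$, rational constants, and the entries of $c$. Such a set is definable, because $\beta$ is. Let
$$K(c):=\{t\in\mathbb R\mid\{t\}\text{ is $c$-definable}\}.$$
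There are only countably many formulas of the allowed kind, so $K(c)$ is countable.

A tuple $a=(a_1,\dots,a_q)$ of reals is *generic over $c$* if
$$a_j\notin K(c,a_1,\dots,a_{j-1}),\qquad j=1,\dots,q.$$
Such tuples exist in every nonempty open set, since each coordinate in turn need only avoid a countable set. Deleting coordinates preserves genericity. The Appendix proves two further properties of a tuple $a$ generic over $c$:

- Every $c$-definable set containing $a$ contains an open box around $a$ (lemma A.2).
- For every real $t$, deleting at most one coordinate makes $a$ generic over $(c,t)$ (lemma A.3).

Now consider the set
$$D:=\{(u_1,\dots,u_{n+1})\in(\mathbb R^m)^{n+1}\mid \text{for each $x$, $\operatorname{sign}\beta(x,\cdot)$ is constant near some $u_i$}\}.$$
It is $\emptyset$-definable, since "constant near $u$" is expressed by
$$\exists\delta>0\ \forall v\ \bigl[\,\|v-u\|^2<\delta\Rightarrow(\beta(x,v)>0\Leftrightarrow\beta(x,u)>0)\,\bigr].$$
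Choose $w=(w_1,\dots,w_{n+1})\in(\mathbb R^m)^{n+1}$ whose $m(n+1)$ coordinates form a tuple generic over $\emptyset$.

We claim that $w\in D$. Given $x\in\mathbb R^n$, apply lemma A.3 successively with $t=x_1,\dots,x_n$. This deletes at most $n$ coordinates of $w$ and leaves a tuple generic over $x$. One of the $n+1$ blocks $w_i$ loses no coordinate, so it is generic over $x$. The sets $\{u\mid\beta(x,u)>0\}$ and $\{u\mid\beta(x,u)\le0\}$ are both $x$-definable. By lemma A.2, the one that contains $w_i$ contains a neighborhood of $w_i$. This proves the claim.

By lemma A.2 again, $D$ contains an open box $V=V_1\times\dots\times V_{n+1}$ around $w$, with each $V_i$ a box in $\mathbb R^m$. It follows that
$$\text{for each $x$, }\operatorname{sign}\beta(x,\cdot)\text{ is constant on some }V_i.\tag{3.1}$$
Indeed, suppose this fails for some $x$. Each $V_i$, being connected, then contains a point near which $\operatorname{sign}\beta(x,\cdot)$ is not constant. These points form a tuple in $V\setminus D$, which is impossible.

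Finally, let $k\ge2n+2$, and take any sample $(u_1,\dots,u_{n+1},v_1,\dots,v_{n+1},\dots)$ in the nonempty open set $V\times V\times\mathbb R^{m(k-2n-2)}$. Let $\vec\varepsilon$ give every $u_i$ the label $1$ and every $v_i$ the label $-1$, with any remaining labels arbitrary. By (3.1), each $x$ gives some pair $u_i,v_i$ equal labels, so neither $\vec\varepsilon$ nor $-\vec\varepsilon$ is assignable. Hence $S_k$ is not dense, and $\mu_\beta\le2n+1$. ∎

**Remark 3.1.** O-minimality enters only through lemma A.1. That lemma fails for $\beta(x,u)=\sin(xu)$, Sontag's example with $\mu_\beta=\infty$. In that case the rationals are the quotients of zeros of the sine. The irrationals therefore form an uncountable $\emptyset$-definable set that contains no interval.

**Remark 3.2.** We also recover Sontag's local version of the theorem. Given a nonempty open $W_0\subseteq\mathbb R^{m(n+1)}$, choose $w\in W_0$ and shrink $V$ so that $V\subseteq W_0$. Then $V\times V$ is a nonempty open subset of $W_0^2$ that misses $S_{2n+2}$.

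## 4 Discontinuous Responses

To cover threshold units, Sontag introduces *piecewise-analytic definable* responses. Such a response is specified by analytic definable functions $\phi_1,\dots,\phi_p$ and $\psi_\alpha$, $\alpha\in\{-1,1\}^p$, on $\mathbb R^n\times\mathbb R^m$. It equals $\psi_\alpha$ wherever $(\operatorname{sign}\phi_1,\dots,\operatorname{sign}\phi_p)=\alpha$. He obtains $\mu_\beta\le2n+3$ for these responses, and notes that $2n+1$ holds under additional closure assumptions. Those assumptions can be dropped.

**Corollary 4.1.** *Every piecewise-analytic definable response satisfies $\mu_\beta\le2n+1$, and this bound is best possible.*

*Proof.* The graph of $\beta$ is the union of the $2^p$ definable sets
$$\{(x,u,y)\mid y=\psi_\alpha(x,u)\text{ and }\operatorname{sign}\phi_j(x,u)=\alpha_j\text{ for }j=1,\dots,p\}.$$
So theorem 1 applies. The polynomial example of Section 2 gives equality. ∎

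## Appendix

We use the notation of Section 3. The set $K(c)$ does not depend on the order of the entries of $c$, and it can only grow when entries are added. Moreover,
$$t\in K(c)\ \Longrightarrow\ K(c,t)=K(c),\tag{A.1}$$
because any mention of $t$ in a formula can be replaced by its definition from $c$.

**Lemma A.1.** *If $T\subseteq\mathbb R$ is $c$-definable and $t\in T\setminus K(c)$, then $T$ contains an open interval around $t$ with rational endpoints.*

*Proof.* The boundary of $T$ is $c$-definable, and it is finite by o-minimality. Each of its points is described as "the $j$th smallest boundary point of $T$" for some $j$, and so belongs to $K(c)$. Hence $t$ is an interior point of $T$. ∎

**Lemma A.2.** *If $a\in\mathbb R^q$ is generic over $c$ and lies in a $c$-definable set $E$, then $E$ contains an open box around $a$.*

*Proof.* We use induction on $q$, the case $q=1$ being lemma A.1. Write $a=(a',a_q)$. The set $\{s\mid(a',s)\in E\}$ is $(c,a')$-definable and contains $a_q\notin K(c,a')$. By lemma A.1 it contains an open interval $I\ni a_q$ with rational endpoints. Since the endpoints are rational, the set
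$$\{y\in\mathbb R^{q-1}\mid\{y\}\times I\subseteq E\}$$
is $c$-definable. It contains $a'$, so by induction it contains an open box $B$ around $a'$. Then $a\in B\times I\subseteq E$. ∎

**Lemma A.3.** *If $a$ is generic over $c$ and $t\in\mathbb R$, then deleting at most one coordinate of $a$ leaves a tuple generic over $(c,t)$.*

*Proof.* Call an index $j$ *bad* if $a_j\in K(c,t,a_1,\dots,a_{j-1})$. Deleting the coordinates with bad indices leaves a tuple generic over $(c,t)$. It therefore suffices to show that no bad index is followed by another.

Let $j$ be bad, and put $b=(c,a_1,\dots,a_{j-1})$. There is a formula $\varphi(s,y)$, whose constants are rationals or entries of $b$, such that $a_j$ is the only $y$ satisfying $\varphi(t,y)$. The set
$$T:=\{s\in\mathbb R\mid a_j\text{ is the only $y$ satisfying }\varphi(s,y)\}$$
is $(b,a_j)$-definable and contains $t$. It contains no rational number, since otherwise $a_j\in K(b)$, contrary to genericity. Thus $T$ contains no open interval, and lemma A.1 forces $t\in K(b,a_j)=K(c,a_1,\dots,a_j)$.

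For every $\ell>j$, implication (A.1) now gives
$$K(c,t,a_1,\dots,a_{\ell-1})=K(c,a_1,\dots,a_{\ell-1}).$$
The right-hand side does not contain $a_\ell$, so $\ell$ is not bad. ∎
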